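# EMBER: Eigenvector Memory at the Best Encoding Rate for Loading Breaks under Weak Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online break detectors for factor models, such as FLARE, reduce a window of data to a few leading eigenpairs. We ask whether another summary of the same size would do better. We study a weak factor that neither the stored window nor the live window reveals alone, and allow an arbitrary encoder of the stored window with a given number of bits per observed entry. We determine the exact rate above which a rotation of the loading can be detected, and the exact rate above which the post-break factor can be found. Both are attained by a truncated eigendecomposition with a discontinuous bit allocation: each eigenvector receives either more than 0.906 bits per coordinate or none. The number of eigenvectors kept must be proportional to the window length. For equal windows, the required rate vanishes as the fifth power of the distance to the single-window phase transition.

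## 1 INTRODUCTION

Monitoring a large panel for a change in its factor loadings means comparing recent data with a record of earlier data. FLARE (Anonymous, 2027) represents each window by $K$ eigenvectors and eigenvalues of its whitened covariance, with $K$ one more than the estimated number of factors. It compares two windows through the cross-Gram matrix of their bases and refreshes a forecasting readout after an alarm. In its Table C.2, the recall boundary keeps improving as $K$ grows past the number of factors. This suggests a question: **among all summaries of a given size, which one should a break detector keep?**

The question matters most for weak factors. Let a factor have strength $\lambda=p^\delta$ in $p$ series, let the window have length $h$, and put $\rho=\lambda^2h/p$. When $\rho>1$, the factor produces an outlying eigenvalue. When $\rho<1$ there is no outlier, but two such windows together may still reveal whether they share a loading. The evidence is then spread over the spectrum, and a good summary need not obviously consist of eigenvectors.

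We show that one number, $v_\rho(r)$, measures the value of the best summary with $r$ nats per entry. If the live window has parameter $\rho'<1$, the detection boundary is
$$\rho'\,\bigl(1+v_\rho(r)\bigr)=1 .$$
The function $v_\rho$ is explicit, and so is an encoder attaining it, which we call EMBER. We make three contributions.

1. We prove a converse with the exact constant for every encoder and every test, without restrictions on structure or computation.
2. We match it by quantizing leading eigenvectors and thresholding the operator norm of a reweighted cross-Gram matrix. Rank truncation emerges from the optimization.
3. We obtain the corresponding boundary for readout adaptation, and the exact value of an unquantized rank-$K$ summary.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, logarithms are natural, and $\mu$ is the semicircle law on $[-2,2]$. Limits are as $p\to\infty$, and "w.h.p." means with probability tending to one. A sequence of laws $P$ is contiguous to $Q$ if $Q(B)\to0$ implies $P(B)\to0$ for every sequence of events $B$.

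## 2 RELATED WORK

**Spiked models with one or two samples.** The single-window transition goes back to Baik et al. (2005). Bloemendal et al. (2016) showed that non-outlier eigenvectors are biased toward subcritical spikes, which is the effect our encoder uses. For two uncompressed samples with correlated spikes, Li (2025) identified the algorithmic threshold, and Du et al. (2026) gave optimal spectral methods and matching impossibility results. Yang et al. (2026) treat several Wigner views. At infinite rate, our adaptation boundary reduces to Li's formula. Our reweighting, which places the informative singular value at one, follows the linearized message-passing idea behind these spectral methods. These results assume access to the full samples.

**Inference from compressed data.** Testing with one compressed and one uncompressed sample originates with Ahlswede & Csiszár (1986), who study error exponents for a fixed source. In high dimensions, Barnes et al. (2019), Dudeja & Hsu (2022) and Garg et al. (2026) bound the order of the communication or memory that inference requires. Fan et al. (2019) analyze the transmission of leading eigenvectors in distributed PCA. To our knowledge, neither the exact rate at which a spiked model becomes testable nor an optimal encoder was known.

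**Proof techniques.** The converse uses a conditioned second moment, as in Perry et al. (2018). Our partition of an arbitrary message is in the spirit of Raz's (2016) reduction of memory states to affine subspaces. Treating a random spherical code as additive noise follows Kipnis & Reeves (2021).

## 3 EMBER FRAMEWORK

### 3.1 PROBLEM SETUP

After whitening, the stored and live windows are
$$X=\Lambda_LF^\top+Z\in\mathbb R^{p\times h},\qquad Y=\Lambda_RH^\top+Z'\in\mathbb R^{p\times h'},$$
with loadings
$$\Lambda_L=\sqrt{\lambda/p}\;g_L,\qquad \Lambda_R=\sqrt{\lambda/p}\;g_R,\qquad g_R=\cos\theta\,g_L+\sin\theta\,g_0 .$$
The vectors $g_L,g_0,F,H$ and matrices $Z,Z'$ are independent, with independent standard Gaussian entries. The angle $\theta=0$ means no break. An angle $\theta\in(0,\pi/2]$ is a span-changing break. The law of each window alone does not depend on $\theta$.

An *encoder of rate $r$* is any measurable map $m=m(X)$ taking at most $\exp\{(r+o(1))ph\}$ values. It may use a random seed that is independent of the data and known to the detector. Write $P_\theta$ for the law of $(m,Y)$.

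### 3.2 QUANTIZED EIGENVECTOR ENCODER

For $\rho\in(0,1)$, define
$$w_\rho(x)=\frac1{1+\rho-\sqrt\rho\,x},\qquad \ell(c)=-\tfrac12\log(1-c).$$
Describing a unit vector to squared cosine $c$ costs $\ell(c)$ nats per coordinate. Set
$$v_\rho(r)=\rho\,\sup\Bigl\{\int c^2w_\rho^2\,d\mu\;:\;c:[-2,2]\to[0,1),\ \int\ell(c)\,d\mu\le r\Bigr\}.\tag{1}$$

Let $c_*\approx0.7153$ be the root in $(0,1)$ of $c+2(1-c)\log(1-c)=0$, and let $\omega=4c_*(1-c_*)\approx0.8145$. By Lemma A.1, the maximizer in (1) is
$$c_\nu(x)=\begin{cases}\tfrac12\Bigl(1+\sqrt{1-\nu/w_\rho(x)^2}\Bigr),&\omega\,w_\rho(x)^2>\nu,\\[2pt]0,&\text{otherwise},\end{cases}\tag{2}$$
where $\nu>0$ exhausts the budget. It jumps from $0$ to $c_*$, that is, from zero to about $0.906$ bits per coordinate.

Define $x_i$ by $\mu([x_i,2])=i/h$. Put $c_i=c_\nu(x_i)$ and $K=\#\{i:c_i>0\}$. For each $i\le K$, draw an independent codebook of $\lfloor e^{p\ell(c_i)}\rfloor$ uniform unit vectors. EMBER stores the index of the codeword nearest to the $i$-th leading eigenvector of $XX^\top$. This encoder has rate $r$. The decoded vectors form the columns of $\widehat U_L\in\mathbb R^{p\times K}$.

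### 3.3 BREAK DETECTOR AND READOUT DIRECTION

Let $U_R$ contain the $h'$ leading eigenvectors of $YY^\top$, and let $M=\widehat U_L^\top U_R$. With $x'_j$ defined as $x_i$ but for $h'$, put
$$\alpha_i=c_i\,w_\rho(x_i),\qquad \beta_j=w_{\rho'}(x'_j).$$
Let $n=p/\lambda^2$ and write $\langle f(\alpha)\rangle=n^{-1}\sum_if(\alpha_i)$, and likewise for $\beta$. For a constant $t>0$, define positive diagonal matrices $D_t,E_t$ and a statistic $N_t$ by
$$D_t^{-2}=\operatorname{diag}\Bigl(\frac1{t\alpha_i}+t\langle\beta\rangle\Bigr),\quad E_t^{-2}=\operatorname{diag}\Bigl(\frac1{t\beta_j}+t\langle\alpha\rangle\Bigr),\quad N_t=\lambda\|D_tME_t\|.\tag{3}$$
The detector declares a break when $N_t<1$. The readout direction $\widehat u$ is $U_RE_t\zeta$ normalized to unit length, where $\zeta$ is a top right singular vector of $D_tME_t$.

## 4 THEORETICAL GUARANTEES

**Assumption 1 (Weak-factor regime).** The strength $\lambda=p^\delta$ is known, with $\delta\in(0,1/2)$ fixed. The window lengths satisfy $h/n\to\rho\in(0,1)$ and $h'/n\to\rho'\in(0,1)$.

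Thus $h,h'\asymp p^{1-2\delta}$. Fix $r\in(0,\infty)$ and write
$$v=v_\rho(r),\qquad v'=\frac{\rho'}{1-\rho'}.$$

**Theorem 2 (Detection boundary).** *Under Assumption 1, fix $\theta\in(0,\pi/2]$.*

*(i) Impossibility. If $vv'<1$, then $P_0$ and $P_\theta$ are mutually contiguous for every encoder of rate $r$. Hence every test whose false-alarm probability tends to zero has power tending to zero.*

*(ii) Achievability. If $vv'>1$, then both error probabilities of EMBER tend to zero for any $t$ with $\max\{\cos\theta,(vv')^{-1/4}\}<t<1$.*

The detection boundary does not depend on the size of the rotation. The adaptation boundary does. For an orthonormal readout basis $B$, the factor's signal-to-noise ratio in the readout coordinates is $\|B^\top\Lambda_R\|^2$.

**Theorem 3 (Adaptation boundary).** *Under Assumption 1, fix $\theta\in[0,\pi/2]$.*

*(i) Impossibility. If $vv'\cos^4\theta<1$, then for every encoder of rate $r$ and every orthonormal basis $B=B(m,Y)$ with $o(h)$ columns, $\|B^\top\Lambda_R\|\to0$ in probability.*

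*(ii) Achievability. If $vv'\cos^4\theta>1$ and $(vv')^{-1/4}<t<\cos\theta$, then w.h.p. $|\widehat u^\top\Lambda_R|$ exceeds a positive constant.*

The next result covers the summary that FLARE forms, with no quantization.

**Corollary 4 (Working rank).** *Let the summary be the exact top $K$ eigenpairs of $XX^\top$, with $K/h\to\kappa\in[0,1]$. Theorems 2 and 3 hold for this summary with $c_i=1$ for $i\le K$ and*
$$v=\rho\int_{x(\kappa)}^2w_\rho^2\,d\mu,\qquad \mu([x(\kappa),2])=\kappa.$$
*In particular, if $K=o(h)$, no statistic of this summary and the live window detects the break consistently.*

**Corollary 5 (Critical rate).** *Let $\rho'=\rho$. For $\rho\le1/2$, no finite rate permits consistent detection. For $\rho\in(1/2,1)$, the critical rate $r^\star(\rho)$ is the unique solution of $v_\rho(r)=(1-\rho)/\rho$, and*
$$r^\star(\rho)=\tfrac12\log\frac1{2\rho-1}+O(1)\quad(\rho\downarrow\tfrac12),\qquad r^\star(\rho)\sim\frac{(1-\rho)^5}{16\,\omega}\quad(\rho\uparrow1).$$

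If either window has parameter at least one, every positive rate suffices for detection. To see this, discard observations so that the parameter is just below one, and note that $v'\to\infty$ as $\rho'\uparrow1$ and $v_\rho(r)\to\infty$ as $\rho\uparrow1$.

## 5 CONCLUSION

In the weak-factor regime, a quantized truncated eigendecomposition attains the best detection and adaptation boundaries available at its storage rate. Its rank is set by the bit budget and is proportional to the window length.

The results assume one Gaussian factor with known strength and whitening, and they leave the boundaries themselves undecided. We make no claim about the running time of the quantizer. If the live window is also compressed, at rate $r'$, the achievability proofs apply unchanged with $v'=v_{\rho'}(r')$. We have not proved a matching converse for two compressed windows.

## A TECHNICAL DETAILS

Write $w=w_\rho$ and $\mathfrak m(z)=\int(z-x)^{-1}d\mu(x)$. The identity $\mathfrak m(s+1/s)=s$ for $0<s<1$, and its derivative, give
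$$\int w\,d\mu=1,\qquad\int w^2\,d\mu=\frac1{1-\rho}.$$
Assumption 1 implies $\lambda\to\infty$, $\lambda h=o(p)$ and $h\log p=o(p)$.

**Lemma A.1 (Bit allocation).** *For each $r>0$ there is a unique $\nu$ with $\int\ell(c_\nu)\,d\mu=r$, and $c_\nu$ attains (1). With $\Phi_\nu(w)=\max_{0\le c<1}\{w^2c^2-\nu\ell(c)\}$,*
$$v/\rho=\int\Phi_\nu(w)\,d\mu+\nu r.\tag{4}$$
*Moreover, $c^2\le\omega\,\ell(c)$ on $[0,1)$, with equality at $c_*$.*

*Proof.* The derivative of $w^2c^2-\nu\ell(c)$ has the sign of $4w^2c(1-c)-\nu$. So the maximum is at $0$ or at the larger root of this quadratic. At that root the objective equals
$$w^2c\,[\,c+2(1-c)\log(1-c)\,].$$
The bracket is strictly convex, vanishes at $0$, is negative at $1/2$, and tends to $1$ as $c\to1$. It is therefore positive exactly when $c>c_*$, that is, when $\nu<\omega w^2$. Thus (2) is a pointwise maximizer. Taking $w=1$ and $\nu=\omega$ gives the last claim.

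The cost $\int\ell(c_\nu)\,d\mu$ decreases continuously and strictly from $\infty$ to $0$ on $0<\nu\le\omega w(2)^2$. This determines $\nu$. Integrating $w^2c^2\le\Phi_\nu(w)+\nu\ell(c)$, which is an equality for $c_\nu$, proves optimality and (4). ∎

In particular, $\langle\alpha^2\rangle\to v$ and $\langle\beta^2\rangle\to v'$.

**Lemma A.2 (One window).** *Let $\Omega=(X^\top X-pI)/\sqrt{ph}$ have eigenvalues $\widehat x_1\ge\dots\ge\widehat x_h$. Let $u_i$ be the corresponding unit eigenvectors of $XX^\top$, and let $e_L=g_L/\|g_L\|$. In probability,*
$$\max_i|\widehat x_i-x_i|\to0,\qquad \sum_i\lambda\,(u_i^\top e_L)^2\,\delta_{x_i}\Longrightarrow\rho\,w\,d\mu .$$

*Proof.* Put $y=X^\top e_L$. Then $\Omega=\Omega_0+yy^\top/\sqrt{ph}$, where $\Omega_0$ is formed from a $(p-1)\times h$ standard Gaussian matrix independent of $y$. The spectral law of $\Omega_0$ tends to $\mu$ (Bai & Yin, 1988). The singular values of that Gaussian matrix lie within $\sqrt h+O_P(1)$ of $\sqrt p$ (Davidson & Szarek, 2001), so $\|\Omega_0\|\to2$.

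The direction $\bar y=y/\|y\|$ is uniform, and $\|y\|^2/\sqrt{ph}\to\sqrt\rho$. Hence $\bar y^\top(z-\Omega_0)^{-1}\bar y\to\mathfrak m(z)$ for $z\notin[-2,2]$. Since $\sqrt\rho\,\mathfrak m(z)<1$ for $z>2$, the rank-one term creates no outlier. Interlacing now gives the first claim.

By the Sherman–Morrison formula,
$$\bar y^\top(z-\Omega)^{-1}\bar y\to\frac{\mathfrak m(z)}{1-\sqrt\rho\,\mathfrak m(z)},$$
which by Stieltjes inversion is the transform of $w\,d\mu$. If $o_i$ are the eigenvectors of $\Omega$, then $\lambda(u_i^\top e_L)^2=(\rho+o_P(1))(o_i^\top\bar y)^2$ uniformly in $i$. The second claim follows. ∎

## B TECHNICAL PROOFS

Constants $C$ may depend on $\rho,\rho',r,\theta$, but not on $p$ or on the small parameter $\varepsilon$. Constants $C_\varepsilon$ may also depend on $\varepsilon$.

### B.1 ARBITRARY ENCODERS

By Lemma A.2, there is a deterministic sequence $\varepsilon_p\to0$ such that
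$$\mathcal E=\Bigl\{\max_i|\widehat x_i-x_i|\le\varepsilon_p,\ \ \bigl|\|F\|^2/h-1\bigr|\le\varepsilon_p\Bigr\}$$
holds w.h.p. On $\mathcal E$, the matrix $G=w(\Omega)$ and its inverse have bounded norm. Let $U=X(X^\top X)^{-1/2}$. It is a uniformly distributed orthonormal $h$-frame, and $\|X/\sqrt p-U\|=o(1)$ on $\mathcal E$.

**Lemma B.1 (Posterior of the factor).** *Uniformly on $\mathcal E$ and over $\xi\in\mathbb R^h$,*
$$\mathbb E\bigl[e^{\xi^\top F}\,\big|\,X,\|F\|\bigr]\le C\exp\bigl\{\tfrac12\xi^\top G\xi+o(1)\|\xi\|^2\bigr\}.$$

*Proof.* Put $\pi_F=1+\lambda\|F\|^2/p=1+o(1)$. Integrating out $g_L$ shows that the posterior density of $F$ is a function of $\|F\|$ times $\exp\{\lambda F^\top X^\top XF/(2p\pi_F)\}$. On a sphere, this is proportional to $\exp(sF^\top\Omega F/2)$ with $s=\lambda\sqrt{h/p}/\pi_F\to\sqrt\rho$.

Choose $z>s\widehat x_1$ so that $G_*=(z-s\Omega)^{-1}$ has trace $\|F\|^2$. Since $\int w\,d\mu=1$ and $1+\rho>2\sqrt\rho$, we have $z\to1+\rho$ and $\|G_*-G\|\to0$. The conditional law of $F$ is $N(0,G_*)$ conditioned on its norm. The expectation in the lemma therefore equals
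$$e^{\xi^\top G_*\xi/2}\,\frac{f_\xi(\operatorname{tr}G_*)}{f_0(\operatorname{tr}G_*)},$$
where $f_\xi$ is the density of $\|N(G_*\xi,G_*)\|^2$.

The characteristic function of $f_\xi$ at $k$ has modulus at most $\det(I+4k^2G_*^2)^{-1/4}$. Fourier inversion gives $f_\xi\le C/\sqrt h$. The same bound, the central limit theorem and dominated convergence give $f_0(\operatorname{tr}G_*)\sim(4\pi\operatorname{tr}G_*^2)^{-1/2}$, which is of order $h^{-1/2}$. ∎

The next lemma finds linear structure inside any message, at a cost of only $o(ph)$ nats.

**Lemma B.2 (Finding a subspace).** *Let $\mathbb P$ be any law for $X$ under which $U$ is defined, and let $\varepsilon\in(0,1)$. There are a set $\mathcal B$ with $\mathbb P(\mathcal B)\ge\exp(-C_\varepsilon h^2\log h)$ and a matrix $V$ with $d\le h/\varepsilon^2$ orthonormal columns such that:*

*(a) $\|V^\top(U-\widetilde U)\|\le\sqrt d/h$ for all $X,\widetilde X\in\mathcal B$;*

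*(b) $\mathbb P(\|U^\top y\|>\varepsilon\|y\|\mid\mathcal B)\le e^{-10h}$ for every $y$ with $V^\top y=0$.*

*Proof.* Partition the unit ball of $\mathbb R^h$ into at most $(5h)^h$ parts of diameter at most $1/h$. Start with $\mathcal B$ the whole space and $V$ empty. If (b) fails for a unit vector $y$, append $y$ to $V$. Then restrict $\mathcal B$ to the event that $\|U^\top y\|>\varepsilon$ and $U^\top y$ lies in one part, choosing the part that makes this event most likely.

Each step keeps a fraction at least $e^{-10h}(5h)^{-h}$ of the mass and preserves (a). After $d$ steps, every $X\in\mathcal B$ satisfies $d\varepsilon^2\le\|U^\top V\|_F^2\le h$. So the process stops within $h/\varepsilon^2$ steps. ∎

**Lemma B.3 (Overlap of two copies).** *Fix a deterministic encoder of rate $r$ and $\varepsilon\in(0,1)$. There are a function $m^+(X)$ that determines $m$, and an event $\mathcal A\subset\mathcal E$ in $(X,F)$ that holds w.h.p., with the following property. If $(X,F)$ and $(\widetilde X,\widetilde F)$ are conditionally independent copies given $m^+$, then $J=F^\top X^\top\widetilde X\widetilde F/p$ satisfies, for all large $p$,*
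$$\mathbb E\bigl[\mathbf 1_{\mathcal A}\mathbf 1_{\widetilde{\mathcal A}}\,e^{s|J|}\bigr]\le C\exp\bigl\{\tfrac12(v/\rho+C\varepsilon)\,hs^2\bigr\},\qquad0\le s\le3.\tag{5}$$

*Proof.* **Step 1: cells.** Refine $m$ by recording whether the eigenvalue condition in $\mathcal E$ holds. If it does, also record the part containing $G$ in a partition into sets of spectral-norm diameter $\varepsilon$. This takes $C_\varepsilon h^2$ nats.

Within each resulting class, apply Lemma B.2 to the conditional law, remove the cell $\mathcal B$, and repeat on what remains. Stop when at most a fraction $1/h$ of the class is left. The total number of cells is at most
$$\exp\{(r+o(1))ph+C_\varepsilon h^2\log h\}=\exp\{(r+o(1))ph\}.$$
Let $m^+$ name the cell or remainder containing $X$. W.h.p. it is a cell. In that case let $V$ be its matrix and put $T=U^\top VV^\top U$.

**Step 2: the rate constraint.** For a fixed $V$ with $d\ge1$ columns, $\det(I-T)$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}\bigl(\frac{p-d-i+1}2,\frac d2\bigr)$ variables, $i=1,\dots,h$ (Muirhead, 1982, Section 10.5). Put $k=(p-d-h-1)/2=(1-o(1))p/2$. Each of these $\mathrm{Beta}(a,b)$ variables has $a-k\ge1$, so its moment of order $-k$ is at most
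$$\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b+1)}\le p^d.$$
Hence $\mathbb E\det(I-T)^{-k}\le p^{dh}=e^{o(ph)}$.

By Markov's inequality and a union bound over all cells, w.h.p. the eigenvalues $\tau_1\ge\dots\ge\tau_h$ of $T$ satisfy
$$\frac1h\sum_i\ell(\tau_i)\le r+\varepsilon.$$
When this and $\mathcal E$ hold, Cauchy–Schwarz, von Neumann's trace inequality and (4) give
$$\operatorname{tr}(TGTG)\le\operatorname{tr}(T^2G^2)\le\sum_i\tau_i^2w(\widehat x_i)^2\le\sum_i\bigl[\Phi_\nu(w(\widehat x_i))+\nu\ell(\tau_i)\bigr]\le(v/\rho+C\varepsilon)h.\tag{6}$$

**Step 3: a typical factor.** The matrix $R=TGT$ is a bounded positive semidefinite function of $X$. Averaging Lemma B.1 over $\xi\sim N(0,sR)$ gives, for small $s>0$,
$$\mathbb E\bigl[e^{sF^\top RF/2}\,\big|\,X,\|F\|\bigr]\le C\exp\{s\operatorname{tr}(RG)/2+Cs^2h+o(h)\}.$$
Take $s$ to be a small multiple of $\varepsilon$. By Markov's inequality and (6), w.h.p.
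$$F^\top TGTF\le(v/\rho+C\varepsilon)h.\tag{7}$$
Let $\mathcal A$ be the event that $\mathcal E$ holds, $X$ lies in a cell, and (7) holds.

**Step 4: the overlap.** Condition on the cell and on $(\widetilde X,\widetilde F)\in\widetilde{\mathcal A}$. Write $J=\xi^\top F$ with $\xi=X^\top\widetilde X\widetilde F/p$. On $\mathcal E$, property (a) gives
$$\bigl\|\xi-\widetilde T\widetilde F-U^\top y\bigr\|=o(\sqrt h),\qquad y=(I-VV^\top)\widetilde U\widetilde F .$$
The vector $y$ is fixed by the conditioning. By (b), $\|U^\top y\|\le2\varepsilon\sqrt h$ except with probability $e^{-10h}$. Since $|J|\le2h$, this exception contributes at most $e^{-4h}$ to (5).

Otherwise, $\|G-\widetilde G\|\le\varepsilon$ and (7) for the second copy imply $\xi^\top G\xi\le(v/\rho+C\varepsilon)h$. Bound $\mathbf 1_{\mathcal A}$ by $\mathbf 1_{\mathcal E}$ and apply Lemma B.1 to $\pm s\xi$. ∎

Let $Q$ be the law of $(m,Y)$ when $Y$ is replaced by independent standard Gaussian noise. Denote the law of that noise by $\gamma$.

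**Lemma B.4 (Contiguity).** *If $vv'\cos^4\theta<1$, then $P_\theta$ and $Q$ are mutually contiguous for every encoder of rate $r$.*

*Proof.* A failure of contiguity for a randomized encoder would persist along some sequence of seeds, so we may assume that the encoder is deterministic.

The hypothesis says $\rho'(1+v\cos^4\theta)<1$. Take any $\varsigma\in(0,1]$ for which $\rho^\sharp=\rho'/\varsigma^4$ also satisfies this inequality. Let $P^\sharp$ be $P_\theta$ with the live strength raised to $\lambda^\sharp=\lambda/\varsigma^2$.

**$P^\sharp$ is contiguous to $Q$.** Restrict the law of $(m^+,Y)$ to the event $\mathcal A\cap\{\|H\|^2\le(1+\varepsilon)h'\}$, which holds w.h.p. The restricted law has a density with respect to $\mathrm{law}(m^+)\otimes\gamma$. The second moment of this density is
$$\mathbb E\bigl[\mathbf 1\cdot\exp(\chi\,g_R^\top\widetilde g_R)\bigr],\qquad\chi=\lambda^\sharp H^\top\widetilde H/p,$$
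where the two copies are independent given $m^+$ and the indicator imposes the restriction on both. Under the restriction, $\lambda|\chi|\le2$, so $\chi=o(1)$.

Given $(X,F)$, we have $g_R\sim N(\bar g,\sigma^2I)$ with
$$\bar g=\cos\theta\,\sqrt{\lambda/p}\;XF/\pi_F,\qquad\sigma\le1,\qquad\|\bar g\|^2\le2\lambda h=o(p).$$
Put $\Delta=\chi^2\sigma^2\widetilde\sigma^2$. Integrating over $g_R$ and $\widetilde g_R$ gives
$$(1-\Delta)^{-p/2}\exp\frac{2\chi\,\bar g^\top\widetilde{\bar g}+\chi^2(\widetilde\sigma^2\|\bar g\|^2+\sigma^2\|\widetilde{\bar g}\|^2)}{2(1-\Delta)}\le\exp\Bigl\{(1+o(1))\Bigl(\frac{p\chi^2}2+\lambda|\chi|\cos^2\theta\,|J|\Bigr)\Bigr\}.$$
By (5) and $\lambda^2h/p\to\rho$, the second moment is at most
$$C\,\mathbb E\Bigl[\mathbf 1\{\|H\|^2\le(1+\varepsilon)h'\}\,\exp\bigl\{\tfrac12p\chi^2(1+v\cos^4\theta+C\varepsilon)\bigr\}\Bigr].$$
Given such an $H$, the variable $p\chi^2$ is a squared standard normal times a factor at most $(1+\varepsilon)\rho^\sharp+o(1)$. For small $\varepsilon$ the expectation is therefore bounded. Cauchy–Schwarz gives $P^\sharp(B)\le o(1)+O(Q(B)^{1/2})$ for all events $B$. The case $\varsigma=1$ shows that $P_\theta$ is contiguous to $Q$.

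**$Q$ is contiguous to $P_\theta$.** Now take $\varsigma<1$. Let $S_m$ be the set on which the density of $P^\sharp(\,\cdot\mid m)$ with respect to $\gamma$ is at least $1/2$. Then $P^\sharp(S_m\mid m)\ge1/2$. For any sequence $\eta_p\to0$, the event $\{\gamma(S_m)\le\eta_p,\ Y\in S_m\}$ has vanishing probability under $Q$, and hence under $P^\sharp$. So $\gamma(S_m)$ is bounded away from zero in probability.

Replacing $Y$ by $\varsigma Y$ plus $\sqrt{1-\varsigma^2}$ times fresh noise turns $P^\sharp$ into $P_\theta$. Reverse hypercontractivity (Borell, 1982) states that $\varsigma$-correlated standard Gaussian vectors fall in sets $S$ and $B$, respectively, with probability at least $(\gamma(S)\gamma(B))^{1/(1-\varsigma)}$. So for any event $B$ with sections $B_m$,
$$P_\theta(B\mid m)\ge\tfrac12\bigl(\gamma(S_m)\gamma(B_m)\bigr)^{1/(1-\varsigma)}.$$
If $P_\theta(B)\to0$, then $\gamma(B_m)\to0$ in probability, and so $Q(B)\to0$. ∎

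### B.2 THE CROSS-GRAM STATISTIC

**Lemma B.5 (Signal plus noise).** *For EMBER,*
$$\|\lambda M-W-\cos\theta\,ab^\top\|\to0$$
*in probability, where $W$ has independent $N(0,1/n)$ entries and is independent of $(a,b)$. In probability, $\max_i|a_i|\to0$ and*
$$\sum_ia_i^2f(\alpha_i)-\langle\alpha f(\alpha)\rangle\to0\quad\text{for every continuous }f.\tag{8}$$
*The same holds for $(b,\beta)$, and $b=\sqrt\lambda\,U_R^\top e_R$ with $e_R=g_R/\|g_R\|$.*

*Proof.* Condition on the loadings. Fix the signs of the eigenvectors through the right singular vectors, as functions of $X^\top X$ and $Y^\top Y$.

A spherical cap of cosine $\sqrt c$ has measure $e^{-p\ell(c)+o(p)}$, uniformly for $c$ in compact subsets of $(0,1)$. So the codeword chosen for $u_i$ has cosine $\sqrt{c_i}+o_P(1)$ with $u_i$, uniformly in $i$. Its remaining component has a uniform direction in $u_i^\perp$, independently over $i$. It can therefore be written as
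$$\bigl(\sqrt{c_i}+o_P(1)\bigr)u_i+\bigl(\sqrt{1-c_i}+o_P(1)\bigr)\eta_i/\sqrt p,$$
with scalar errors uniform in $i$ and independent standard Gaussian vectors $\eta_i$.

Since $h=o(p)$, it follows that $\|\widehat U_L^\top\widehat U_L-I\|\to0$. Since $\lambda h=o(p)$, the vector $a=\sqrt\lambda\,\widehat U_L^\top e_L$ differs by $o_P(1)$ in norm from $(\sqrt{\lambda c_i}\,u_i^\top e_L)_{i\le K}$. Lemma A.2 gives (8), because $c_\nu$ is continuous almost everywhere. It also gives $\max_i|a_i|\to0$, because the limiting measure has no atoms. The same argument applies to $b$.

By invariance under rotations fixing $e_L$,
$$\widehat U_L=e_La^\top/\sqrt\lambda+O_L\Sigma_L,$$
where $\Sigma_L$ is symmetric, $\|\Sigma_L-I\|\to0$, and $O_L$ is a uniform frame in $e_L^\perp$ independent of $(a,\Sigma_L)$. Decompose $U_R$ likewise. Both $\|O_R^\top e_L\|$ and $\|O_L^\top e_R\|$ are $O_P(\sqrt{n/p})=O_P(1/\lambda)$. Thus, in spectral norm,
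$$\lambda M=(e_L^\top e_R)\,ab^\top+\lambda\Sigma_LO_L^\top O_R\Sigma_R+O_P(\lambda^{-1/2}).$$

Represent $O_L=\Pi\Gamma(\Gamma^\top\Pi\Gamma)^{-1/2}$, with $\Pi=I-e_Le_L^\top$ and $\Gamma$ an independent standard Gaussian matrix. Then $W=\Gamma^\top O_R/\sqrt n$ has the stated law and $\|\lambda O_L^\top O_R-W\|\to0$. Finally, $e_L^\top e_R\to\cos\theta$. ∎

**Lemma B.6 (Crossing point).** *Suppose $t^4vv'>1$, and put $\mathcal N(z)=\|D_t(W+z\,ab^\top)E_t\|$. For each fixed $z\ge0$ with $z\ne t$, there is $\epsilon>0$ such that w.h.p. $\mathcal N(z)\le1-\epsilon$ if $z<t$, and $\mathcal N(z)\ge1+\epsilon$ if $z>t$.*

*Proof.* Replacing $(\alpha,\beta,a,b,z)$ by $(t\alpha,t\beta,\sqrt t\,a,\sqrt t\,b,z/t)$ reduces to $t=1$ and $vv'>1$. Write $D,E$ for the weights, and define
$$\mathsf A(y)=\tfrac1n\operatorname{tr}(D^{-2}-y)^{-1},\qquad\mathsf B(x)=\tfrac1n\operatorname{tr}(E^{-2}-x)^{-1}.$$
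For $x=\langle\alpha\rangle-q$ and $y=\langle\beta\rangle-q'$ with $q,q'\ge0$, definition (3) gives
$$\mathsf A(y)=\langle\alpha\rangle-q'\Bigl\langle\frac{\alpha^2}{1+\alpha q'}\Bigr\rangle,\qquad\mathsf B(x)=\langle\beta\rangle-q\Bigl\langle\frac{\beta^2}{1+\beta q}\Bigr\rangle.\tag{9}$$
Choose small constants $q_0,q_0'>0$ with $1/v<q_0'/q_0<v'$. The corresponding $x_0,y_0>0$ satisfy, for some $\epsilon_0>0$ and all large $p$,
$$\mathsf A(y_0)\le x_0-\epsilon_0,\qquad\mathsf B(x_0)\le y_0-\epsilon_0.\tag{10}$$

**The noise norm.** Let $\eta,\eta'$ be independent $N(0,I/n)$ vectors. Gordon's (1985) comparison, a consequence of the Sudakov–Fernique inequality, gives
$$\mathbb E\|DWE\|=\mathbb E\max\xi^\top W\zeta\le\mathbb E\max\bigl(\|\zeta\|\,\eta^\top\xi+\|\xi\|\,\eta'^\top\zeta\bigr),$$
with maxima over $\xi^\top D^{-2}\xi=\zeta^\top E^{-2}\zeta=1$. Completing a square,
$$2\|\zeta\|\,\eta^\top\xi\le1-y_0\|\xi\|^2+\|\zeta\|^2\,\eta^\top(D^{-2}-y_0)^{-1}\eta.$$
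The last quadratic form differs from $\mathsf A(y_0)$ by $o(1)$ in $L^1$. Add the symmetric inequality and use (10). The sum is at most $2-\epsilon_0(\|\xi\|^2+\|\zeta\|^2)+o(1)$, and these norms are bounded below. By Gaussian concentration, w.h.p. $\mathcal N(0)\le1-\epsilon_1$ for some $\epsilon_1>0$.

**The resolvent.** On this event,
$$\mathcal G(s)=\begin{pmatrix}D^{-2}&-sW\\-sW^\top&E^{-2}\end{pmatrix}^{-1},\qquad0\le s\le1,$$
is positive definite, bounded and Lipschitz in $s$. The same is true after deleting one index before inversion. Let $x(s),y(s)$ be the traces of its diagonal blocks divided by $n$. Deleting an index changes them by $O(1/n)$. The Schur complement formula and concentration of Gaussian quadratic forms then give, uniformly in $s$ and in indices $i$ of the first block,
$$1/\mathcal G_{ii}(s)=D_{ii}^{-2}-s^2y(s)+o_P(1),\tag{11}$$
and symmetrically for the second block.

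As long as $(x(s),y(s))\in[0,x_0]\times[0,y_0]$, we thus have $x(s)=\mathsf A(s^2y(s))+o_P(1)$ and $y(s)=\mathsf B(s^2x(s))+o_P(1)$. The path starts in this rectangle, and by (10) and continuity it w.h.p. cannot leave. Hence
$$q=\langle\alpha\rangle-x(1)\ge q_0,\qquad q'=\langle\beta\rangle-y(1)\ge q_0'.$$
By (9),
$$\Bigl\langle\frac{\alpha^2}{1+\alpha q'}\Bigr\rangle=\frac q{q'}+o_P(1),\qquad\Bigl\langle\frac{\beta^2}{1+\beta q}\Bigr\rangle=\frac{q'}q+o_P(1).\tag{12}$$

**The signal.** Pad $a$ and $b$ with zeros so that they lie in the first and second blocks, and write $\mathcal G=\mathcal G(1)$. Conjugating $\mathcal G$ by independent random signs preserves its law. So the off-diagonal parts of $a^\top\mathcal Ga$, $b^\top\mathcal Gb$ and $a^\top\mathcal Gb$ have conditional second moments at most
$$C\bigl(\max_ia_i^2+\max_jb_j^2\bigr)\bigl(\|a\|^2+\|b\|^2\bigr)\to0 .$$
By (11), $\mathcal G_{ii}=\alpha_i/(1+\alpha_iq')+o_P(1)$ on the first block. Convergence in (8) is uniform over this equicontinuous family of functions. Together with (12), this gives
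$$a^\top\mathcal Ga=q/q'+o_P(1),\qquad b^\top\mathcal Gb=q'/q+o_P(1),\qquad a^\top\mathcal Gb=o_P(1).$$

Now $\mathcal N(z)<1$ exactly when $\mathcal G^{-1}-z(ab^\top+ba^\top)$ is positive definite. This holds exactly when
$$z<z_*:=\Bigl(\sqrt{a^\top\mathcal Ga\;b^\top\mathcal Gb}+a^\top\mathcal Gb\Bigr)^{-1}=1+o_P(1).$$
The function $\mathcal N$ is convex, with $\mathcal N(0)\le1-\epsilon_1$ and $\mathcal N(z_*)=1$. Both margins follow. ∎

### B.3 DETECTION AND ADAPTATION BOUNDARIES

*Proof of Theorem 2.* For (i), Lemma B.4 makes both $P_0$ and $P_\theta$ mutually contiguous with $Q$. For (ii), Lemma B.5 gives $N_t=\mathcal N(1)+o_P(1)$ without a break, and $N_t=\mathcal N(\cos\theta)+o_P(1)$ with one. Since $\cos\theta<t<1$, Lemma B.6 places these on opposite sides of one. ∎

*Proof of Theorem 3.* For (i), append $\lceil\varepsilon h'\rceil$ observations to the live window, with $\varepsilon$ small enough that Lemma B.4 still applies. Let $B$ have $k=o(h)$ columns, and average $\|B^\top y\|^2-k$ over the new observations $y$. Under $Q$, the average has mean zero and variance $O(k/(\varepsilon h))$, so it tends to zero. By contiguity it also tends to zero under $P_\theta$. But for any fixed $c>0$, conditionally on $\|B^\top\Lambda_R\|^2\ge c$ it exceeds $c/2$ w.h.p. Hence that event has vanishing probability.

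For (ii), let $(\xi,\zeta)$ be a top singular pair of $D_tME_t$. By Lemmas B.5 and B.6, w.h.p.
$$1\le N_t\le\mathcal N(0)+|\xi^\top D_ta|\,|b^\top E_t\zeta|+o_P(1),\qquad\mathcal N(0)\le1-\epsilon .$$
Since $\|D_ta\|$ is bounded w.h.p., $|b^\top E_t\zeta|$ is bounded below. Finally,
$$\widehat u^\top\Lambda_R=(1+o_P(1))\,b^\top E_t\zeta/\|E_t\zeta\|.\qquad∎$$

*Proof of Corollary 4.* Lemmas B.5 and B.6 apply with $c_i=1$, which gives achievability. For the converse, take $V=(u_1,\dots,u_K)$ and $m^+=(X^\top X,V)$ in Lemma B.3.

Given $m^+$, both $G$ and $V^\top U$ are fixed, and the remaining eigenvectors form a uniform frame orthogonal to $V$. So property (a) holds exactly, and property (b) holds because $h=o(p)$. Here $T$ is the top-$K$ spectral projector of $\Omega$. Hence $\operatorname{tr}(TGTG)=\sum_{i\le K}w(\widehat x_i)^2$, which gives (6) with the stated $v$. Steps 3 and 4 and Lemma B.4 are unchanged. ∎

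*Proof of Corollary 5.* By (2), $v_\rho(r)$ increases continuously and strictly from $0$ to $\rho/(1-\rho)$. This gives the statements on existence and uniqueness of the critical rate.

As $\nu\to0$ with $\rho$ near $1/2$, we have $1-c_\nu\asymp\nu$ uniformly. Thus $\rho/(1-\rho)-v_\rho(r)\asymp e^{-2r}$. At the critical rate the left side is of order $2\rho-1$, which gives the first expansion.

For the second, $c^2\le\omega\ell(c)$ gives an upper bound on $v_\rho(r)$. Taking $c=c_*$ on the top $\mu$-mass $r/\ell(c_*)$ gives a lower bound for small $r$:
$$\frac{\rho\,\omega\,r}{\bigl((1-\sqrt\rho)^2+Cr^{2/3}\bigr)^2}\le v_\rho(r)\le\frac{\rho\,\omega\,r}{(1-\sqrt\rho)^4},$$
where $C$ is absolute. For $r=O((1-\rho)^5)$ and $\rho\uparrow1$, both sides are asymptotic to $16\omega r/(1-\rho)^4$. Equating this with $(1-\rho)/\rho$ completes the proof. ∎
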